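\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Necessary and Sufficient Conditions for Time-Invariant Stabilization of Linear Periodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper answers the following question: when can a periodic plant be stabilized by a controller that has no clock? We consider real, finite-dimensional, strictly proper linear plants in continuous time, written with the least period of their input-output map. We prove that a real linear time-invariant dynamic output feedback stabilizes such a plant if and only if two static conditions hold for its harmonic model. The first is the absence of unstable harmonic fixed modes. The second is a sign condition at half the fundamental frequency, which is automatic when no Floquet multiplier lies in $(-\infty,-1]$. The time variation need not be small, slow or fast. As a consequence, generic periodic plants can be given any decay rate by time-invariant controllers, and every stabilizable and detectable plant is stabilized by a controller whose coefficients contain a single harmonic. Examples show that neither condition can be dropped. The results concern existence and do not bound the order of the controller.
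\end{abstract}

\begin{IEEEkeywords}
Harmonic modeling and control, linear time periodic systems, time-invariant output feedback, fixed modes, Hill determinant
\end{IEEEkeywords}

\section{Introduction}
Grid-connected converters, electrical drives and rotors become Linear Time Periodic (LTP) systems when they are linearized around their steady state. Harmonic modeling turns such a plant into an infinite-dimensional Linear Time Invariant (LTI) system acting on phasors \cite{Wereley}, \cite{Mollerstedt}. Blin, Riedinger, Daafouz, Grimaud and Feyel \cite{Blin} determined which harmonic controls have a representative in the time domain. In particular, a constant harmonic gain must be block Toeplitz, that is, it must come from a periodic gain. They left open how many harmonics have to be kept and what happens when the period is uncertain. Later work provides convergent truncation schemes \cite{RD1}, pole placement \cite{RD2}, and phase-dependent gains for a varying frequency \cite{Grosso}. As in the classical theory \cite{Brunovsky}, \cite{Bittanti}, the resulting controllers are periodic. They contain infinitely many harmonics in general, and they must be synchronized with the plant.

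A time-invariant controller has no harmonics to truncate and needs no synchronization. This raises a basic question: when does a periodic plant need a periodic controller at all? One can test a given LTI controller \cite{Wereley}, \cite{Zhou} or tune one numerically \cite{Calise}, \cite{Michiels}, and the periodic control of LTI plants is classical \cite{KPT}. However, we know of no characterization of the periodic plants that some LTI controller stabilizes. For static gains, the lack of general results is pointed out in \cite{Sieber}. This paper gives the characterization for dynamic controllers.

In the harmonic domain, an LTI controller $K$ acts on the $k$-th phasor alone, through $K(s+jk\omega)$. The problem therefore resembles decentralized control, with one station per harmonic, and fixed modes in the sense of Wang and Davison \cite{Wang} are an obstruction. Their sufficiency theorem does not apply, because it designs the stations independently. Here the infinitely many stations must use translates of one real rational function, or else the control has no representative. We show that this constraint creates exactly one more obstruction, located at the frequency $\omega/2$. It is of the same nature as parity interlacing \cite{Youla} and the odd-number limitation of delayed feedback \cite{Nakajima}.

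The proof first makes all unstable modes accessible through one scalar channel, following the idea of Corfmat and Morse \cite{Corfmat}. The central step then stabilizes this channel by a controller that is almost band-limited to $(-\omega/2,\omega/2)$, and compensates exactly for its leakage into the other harmonics by a fixed-point argument. This step is inspired by the gluing of holomorphic maps in Oka theory \cite{Forstneric}, but uses only functions of one complex variable.

The paper is organized as follows. Section II introduces the harmonic determinant. Section III states the necessary and sufficient conditions, proves their necessity and gives explicit tests. Section IV constructs the controller. Section V shows that time-invariant control is possible for generic plants and that one harmonic suffices for all stabilizable and detectable plants. It also treats frequency variations and harmonic rejection. Section VI gives three examples, and Section VII concludes.

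{\bf Notation:} We write $\omega=2\pi/T$. The transpose and conjugate transpose of $A$ are $A^\top$ and $A^*$, and $I$ is an identity operator. A $T$-periodic $L^2$ function is identified with its sequence of Fourier coefficients. We use the strip, closed half-strip and half-line
\begin{align*}
\Sigma&=\{s:|\im s|<\omega/2\},\\
\Sigma_+&=\{s:\re s\ge0,\ |\im s|\le\omega/2\},\\
\Gamma&=\{\sigma+j\omega/2:\sigma\ge0\}.
\end{align*}

\section{Preliminaries on the harmonic determinant}
We consider the plant $P$ given by
\begin{equation}
\dot x=A(t)x+B(t)u,\qquad y=C(t)x,\label{plant}
\end{equation}
with $n$ states, $m$ inputs and $p$ outputs. Its matrices are real and $T$-periodic, with $A\in L^1([0,T])$ and $B,C\in L^2([0,T])$. An \emph{LTI controller} is a system
\begin{equation}
\dot z=A_cz+B_cy,\qquad u=C_cz+D_cy\label{ctrl}
\end{equation}
of any finite order, with real constant matrices. It stabilizes $P$ if the closed loop is exponentially stable.

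Let $\Phi$ be the fundamental matrix of $A$, with $\Phi(0)=I$. Set $\Phi_s(t)=e^{-st}\Phi(t)$, $M_s=\Phi_s(T)$ and
$$\chi(s)=\det(I-M_s).$$
The zeros $\lambda$ of $\chi$ are the Floquet exponents, and the numbers $e^{\lambda T}$ are the multipliers. They are called unstable if $\re\lambda\ge0$. Since $\chi$ has period $j\omega$, the plant is stable if and only if $\chi$ has no zero in $\Sigma_+$. Zeros on $\Gamma$ correspond to multipliers in $(-\infty,-1]$.

For $\chi(s)\neq0$, the harmonic transfer function $\G(s)$ maps a periodic $u$ to $Cx$, where $x$ is the periodic solution of $\dot x=(A-sI)x+Bu$. In the notation of \cite{Blin}, it is $\mathcal C(sI+\mathcal N-\mathcal A)^{-1}\mathcal B$. Variation of constants gives
\begin{equation}
\G(s)=V_s+O_s(I-M_s)^{-1}Q_s,\label{htf}
\end{equation}
where $O_sx_0=C\Phi_sx_0$ and, for $0\le t\le T$,
\begin{align*}
(V_su)(t)&=C(t)\Phi_s(t)\int_0^t\Phi_s^{-1}Bu\,d\tau,\\
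Q_su&=M_s\int_0^T\Phi_s^{-1}Bu\,d\tau.
\end{align*}
Thus $\G(s)$ is a Hilbert--Schmidt operator and $\chi\G$ is entire. We write $\G_{kl}$ for the block from harmonic $l$ to harmonic $k$, and $\G_{kl}^{ba}$ for its entry from input $a$ to output $b$. Directly from the definition,
\begin{equation}
\G_{k+1,l+1}(s)=\G_{kl}(s+j\omega),\quad
\G_{-k,-l}(\bar s)=\overline{\G_{kl}(s)}.\label{sym}
\end{equation}

\begin{definition}
For a Hilbert--Schmidt operator $\K:\ell^2(\CC^p)\to\ell^2(\CC^m)$, the \emph{harmonic determinant} is the Fredholm determinant
\begin{equation}
\Delta(s,\K)=\det\begin{bmatrix}I-M_s&-Q_s\\-\K O_s&I-\K V_s\end{bmatrix}.\label{det}
\end{equation}
A \emph{decoupled gain} is a block diagonal operator $\kappa=\diag(\kappa_k,\ k\in\ZZ)$ with $\kappa_k\in\CC^{m\times p}$ and finite Hilbert--Schmidt norm $\|\kappa\|$. It is \emph{mirror symmetric} if $\kappa_{-1-k}=\overline{\kappa_k}$ for all $k$.
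\end{definition}

\begin{property}\label{basic}
\leavevmode
\begin{enumerate}
\item $\Delta$ is holomorphic in $(s,\K)$ and affine in each scalar entry of $\K$. If $\chi(s)\ne0$, then $\Delta(s,\K)=\chi(s)\det(I-\K\G(s))$.
\item $\Delta(s,\K)=0$ if and only if $\dot x=(A-sI)x+B\,\K(Cx)$ has a nonzero $T$-periodic solution.
\item $\Delta(s,\K)\to1$ as $\re s\to+\infty$, uniformly for bounded $\K$.
\item $\Delta(s,\kappa)$ is real if $s\in\Gamma$ and $\kappa$ is mirror symmetric.
\end{enumerate}
\end{property}
\begin{proof}
The operator in \eqref{det} differs from $I$ by a trace class operator that is holomorphic in $(s,\K)$. Changing one entry of $\K$ is a rank-one perturbation, and a Schur complement gives the formula in 1). The kernel of this operator consists of the pairs $(x(0),\K(Cx))$ with $x$ as in 2). By dominated convergence, the integral kernel of \eqref{htf} tends to zero in $L^2$ as $\re s\to+\infty$, which gives 3). On $\Gamma$ we have $\bar s=s-j\omega$, so \eqref{sym} gives
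\begin{equation}
\G_{-1-k,-1-l}(s)=\overline{\G_{kl}(s)},\qquad s\in\Gamma,\label{mirror}
\end{equation}
and 4) follows.
\end{proof}

For a strictly proper controller ($D_c=0$) with transfer matrix $K$, set
$$K^\sharp(s)=\diag(K(s+jk\omega)),\quad \chi_c(s)=\det(I-e^{(A_c-sI)T}).$$
If $\chi_c(s)\neq0$, then $K^\sharp(s)$ is a decoupled gain, and it is mirror symmetric for $s\in\Gamma$. Let $P_K$ be the plant with state $(x,z)$, input $v$ and output $y$ obtained by setting $u=C_cz+v$. Its functions $\chi,\G,\Delta$ carry the subscript $K$. The following form of Hill's determinant formula (compare \cite{Zhou} and \cite[Ch.~IX]{Gohberg}) is proved in the Appendix.

\begin{lemma}\label{hill}
Whenever $\chi_c(s)\neq0$,
\begin{equation}
\Delta_K(s,\kappa)=\chi_c(s)\,\Delta(s,K^\sharp(s)+\kappa).\label{loop}
\end{equation}
In particular, $\chi_K(s)=\chi_c(s)\Delta(s,K^\sharp(s))$.
\end{lemma}

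Finally, we normalize the period.

\begin{assumption}\label{least}
$T$ is the least period of the input-output map. That is, the set $\mathcal D=\{k-l:\G_{kl}\not\equiv0\}$ generates the group $\ZZ$.
\end{assumption}

The Appendix shows that the other plants reduce to this case or to the LTI case. The assumption fails exactly when $\G$ commutes with $\diag(e^{2\pi jk/N}I)$ for some integer $N\ge2$. Since $\G_K=\G(I-K^\sharp\G)^{-1}$ and $\G=\G_K(I+K^\sharp\G_K)^{-1}$, it holds for $P_K$ if and only if it holds for $P$.

\section{Harmonic fixed modes and time-invariant stabilizability}

\begin{definition}
A number $\lambda$ is a \emph{harmonic fixed mode} if $\Delta(\lambda,\kappa)=0$ for every decoupled gain $\kappa$.
\end{definition}

In other words, $\lambda$ remains an eigenvalue of the harmonic model under every static feedback $U_k=\kappa_kY_k$. Such a $\lambda$ is a Floquet exponent, and by continuity it suffices to test finitely supported gains. A nonzero decoupled gain is never Toeplitz, so it cannot itself be implemented \cite{Blin}. Nevertheless, these gains decide whether an implementable controller exists.

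\begin{theorem}[Time-invariant stabilizability]\label{main}
Under Assumption~\ref{least}, the plant \eqref{plant} is stabilized by some LTI controller if and only if both of the following hold:
\begin{itemize}
\item[(C1)] It has no harmonic fixed mode with $\re\lambda\ge0$.
\item[(C2)] There is a bounded continuous family $\kappa(s)$, $s\in\Gamma$, of mirror symmetric decoupled gains such that $\Delta(s,\kappa(s))>0$ on $\Gamma$.
\end{itemize}
The controller can then be chosen strictly proper.
\end{theorem}

\begin{proof}[Proof of the necessity part]
Let \eqref{ctrl} be stabilizing. We first remove $D_c$. Let $\tilde\G$ be the harmonic transfer function of the closed loop from an additive input $v$ to $y$. Replace $D_cy$ by $D_c\eta$, where $\epsilon\dot\eta=y-\eta$. For a Floquet solution of the new loop with exponent $s\in\Sigma_+$, the periodic factor $v$ of $D_c(\eta-y)$ satisfies $v=-E_\epsilon(s)\tilde\G(s)v$, where
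$$E_\epsilon(s)=\diag\Big(\frac{\epsilon(s+jk\omega)}{1+\epsilon(s+jk\omega)}D_c\Big).$$
The operators $E_\epsilon(s)$ are uniformly bounded. As $\epsilon\to0$, they tend strongly to zero, uniformly for bounded $s$. Also, $\tilde\G$ is continuous on $\Sigma_+$ in Hilbert--Schmidt norm and vanishes at infinity. Hence $E_\epsilon\tilde\G\to0$ in norm, uniformly on $\Sigma_+$. For small $\epsilon$ this forces $v=0$, and the Floquet solution is zero. We may therefore assume $D_c=0$.

Let $\re\lambda\ge0$. A small perturbation of $A_c$ preserves stability and makes $\chi_c$ nonzero at $\lambda$ and on $\Gamma$. By Lemma~\ref{hill}, $\Delta(s,K^\sharp(s))\ne0$ at these points. This gives (C1). By Property~\ref{basic}, this function is real on $\Gamma$ and tends to $1$, which gives (C2).
\end{proof}

Sufficiency is proved in Section IV. Taking $\kappa(s)=0$ in (C2) gives the following important case.

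\begin{corollary}\label{noneg}
Suppose that Assumption~\ref{least} holds and that no multiplier lies in $(-\infty,-1]$. Then an LTI controller stabilizes the plant if and only if it has no unstable harmonic fixed mode.
\end{corollary}

\begin{remark}\label{rate}
Adding $\gamma I$ to $A$ and $A_c$ shifts all closed-loop exponents by $\gamma$. Applied to $(A+\gamma I,B,C)$, Theorem~\ref{main} therefore decides whether an LTI controller can achieve a decay rate greater than $\gamma$.
\end{remark}

An exponent $\lambda$ is not fixed as soon as $(\chi\G_{kk})(\lambda)\ne0$ for some $k$, because the entries of this block are, up to sign, derivatives of $\Delta(\lambda,\cdot)$ at $0$. For (C2), the next proposition shows that what matters is whether the plant converts a frequency into its opposite.

\begin{proposition}[Tests for (C2)]\label{tests}
\leavevmode
\begin{enumerate}
\item (C2) holds if, for some $\mathbf a\in\CC^m$ and $\mathbf b\in\CC^p$, the entire function $\mu=\chi\,\mathbf b^*\G_{-1,0}\,\mathbf a$ is nonzero at every point of $\Gamma$ where $\chi\le0$.
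\item (C2) fails if there is $s\in\Gamma$ with $\chi(s)<0$ such that the graph on $\ZZ$ with arcs $l\to k$ for $\G_{kl}(s)\ne0$ has no path from any $k$ to $-1-k$.
\end{enumerate}
\end{proposition}
\begin{proof}
For 1), take $\kappa_0=\xi\mathbf a\mathbf b^\top$ with $\xi\in\CC$, $\kappa_{-1}=\overline{\kappa_0}$, and all other blocks zero. Put $\beta=\chi\,\mathbf b^\top\G_{00}\,\mathbf a$. By \eqref{mirror}, a $2\times2$ determinant gives, on $\Gamma$,
\begin{equation}
\Delta=\chi-2\re(\beta\xi)+c|\xi|^2,\qquad |\beta|^2-c\chi=|\mu|^2,\label{herm}
\end{equation}
where $c$ is real and continuous. The set $\Xi_s=\{\xi:\Delta>0\}$ contains $0$ if $\chi(s)>0$. It is also nonempty if $\mu(s)\ne0$, since the Hermitian form in \eqref{herm} is then indefinite. It is connected, being a disc, a half-plane, the plane, or the complement of a closed disc or of a point.

Cover $\Gamma$ by finitely many overlapping intervals on each of which a constant $\xi$ works, with $\xi=0$ on the unbounded one. At a point $s$ of each overlap, join the two constants by a path in $\Xi_s$. By compactness, this path lies in $\Xi_{s'}$ for all $s'$ near $s$. Traversing it near $s$ gives the required continuous family.

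For 2), let $\kappa$ be mirror symmetric and finitely supported. Then $\det(I-\kappa\G(s))$ is a product of factors indexed by the strongly connected components of the graph. By \eqref{mirror}, the map $k\mapsto-1-k$ permutes these components and conjugates their factors. It fixes no component, so the product is nonnegative. Thus $\Delta(s,\kappa)\le0$, and by density this holds for all mirror symmetric $\kappa$.
\end{proof}

\section{Construction of the controller}
The controller is a parallel connection of three LTI systems. The first removes the exponents on $\Gamma$. The second makes the unstable exponents accessible through one scalar channel. The third stabilizes this channel.

\subsection{From decoupled gains to transfer functions}
We use Mergelyan's theorem \cite{Rudin}: if a compact set $E\subset\CC$ has connected complement, then every continuous function on $E$ that is holomorphic in its interior is a uniform limit of polynomials.

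\begin{lemma}\label{approx}
Consider either of the following situations.
\begin{enumerate}
\item $E_0=\Gamma$, and $\kappa(s)$ is a continuous family of decoupled gains that vanishes for large $|s|$ and involves finitely many harmonics.
\item $E_0\subset\{\re s>-1\}$ is a finite union of closed discs whose translates by $j\omega\ZZ$ are pairwise disjoint, and $\kappa(s)$ is a constant, finitely supported decoupled gain.
\end{enumerate}
Then $\kappa$ is a uniform limit on $E_0$ of gains $K^\sharp$, where $K$ is a complex matrix polynomial in $1/(s+2)$ without constant term. In the first situation, $K$ can be taken real if $\kappa(s)$ is mirror symmetric.
\end{lemma}
\begin{proof}
Let $E$ be the image of $(E_0+j\omega\ZZ)\cup\{\infty\}$ under $s\mapsto1/(s+2)$. It is compact, with connected complement. Prescribe the value $(s+jk\omega+2)\kappa_k(s)$ at the image of $s+jk\omega$, and the value $0$ at $0$. Mergelyan's theorem gives a matrix polynomial $F$ within $\epsilon$ of this function. For $K(s)=F(1/(s+2))/(s+2)$ we obtain
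$$\|K^\sharp(s)-\kappa(s)\|^2\le\epsilon^2\sum_k|s+jk\omega+2|^{-2},$$
and the sum is bounded on $E_0$. In the mirror symmetric case, $\frac12(K(s)+\overline{K(\bar s)})$ satisfies the same bound.
\end{proof}

\subsection{Reduction to one channel}

\begin{proposition}\label{access}
Suppose that Assumption~\ref{least} and (C1) hold. Then there are an input $a$, an output $b$ and a strictly proper LTI controller $K$ such that $\chi_K$ and $\chi_K(\G_K)^{ba}_{00}$ have no common zero in $\Sigma_+$. If $\chi$ has no zero on $\Gamma$, the same can be arranged for $\chi_K$.
\end{proposition}
\begin{proof}
Let $\Sigma_+^u=\Sigma_+\cap\{\im s\ge0\}$. Let $D$ be a union of small open discs centered at the zeros of $\chi$ in $\Sigma_+^u$, such that $\bar D$ is as in Lemma~\ref{approx} and contains no other zero. By Property~\ref{basic}, there is $\delta>0$ such that
\begin{equation}
\Delta(s,\kappa)\ne0\ \text{ for }\|\kappa\|<\delta,\ s\in\partial D\cup(\Sigma_+^u\setminus D).\label{small}
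\end{equation}

\emph{Step 1: a strongly connected set of channels.} Call an input or an output active if it occurs in an entry of $\G$ that is not identically zero. A \emph{channel} is a triple $i=(k,a,b)$ with $a$ and $b$ active. It stands for the entry $\xi_i$ of $\kappa_k$ that feeds output $b$ to input $a$. The other entries of $\kappa$ do not affect $\Delta$. For $i'=(l,a',b')$, put $W_{ii'}=\G^{ba'}_{kl}$, and draw an arc $i'\to i$ if $W_{ii'}\not\equiv0$.

This graph is strongly connected. Indeed, the existence of an arc does not depend on the input index of its endpoint, and by \eqref{sym} it is invariant under shifts of the harmonics. A first arc leaves any channel because its input is active. By choosing the successive input indices, we can then change the harmonic by any sequence of elements of $\mathcal D$, and finally enter any prescribed active output. Since $\mathcal D=-\mathcal D$ generates $\ZZ$, every channel is reached.

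Fix a channel $i_0=(0,a,b)$. Choose a finite set $J\ni i_0$ of at least two channels that induces a strongly connected subgraph, and write $\Delta(s,\xi)$, $\xi\in\CC^J$, for gains supported on $J$. By (C1), we can take $J$ so large that $\Delta(s,\cdot)\not\equiv0$ at the centers of the discs. The same then holds for all $s\in D$.

\emph{Step 2: irreducibility.} For all but finitely many $s\in D$, we have $\chi(s)\ne0$ and $W_{ii'}(s)\ne0$ for all arcs within $J$. Fix such an $s$. We claim that
$$\Pi(\xi)=\Delta(s,\xi)/\chi(s)=\det(I-\diag(\xi)W)$$
is irreducible and depends on every variable. This is essentially known \cite{Hartfiel}, and we include the argument. For $H=W(I-\diag(\xi)W)^{-1}$ and $i\ne i'$,
$$\partial_i\partial_{i'}\log\Pi=-H_{ii'}H_{i'i}.$$
The power series of $H_{ii'}$ is a sum over the walks from $i'$ to $i$. A shortest path is determined by its set of vertices, so its monomial is not cancelled. Thus none of these mixed derivatives vanishes identically. As $\Pi$ is affine in each variable, two nonconstant factors would depend on disjoint sets of variables, which would make a mixed derivative vanish. This proves the claim. In particular, $\Pi$ and $\partial_{i_0}\Pi$ are coprime.

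\emph{Step 3: a constant gain.} Consider the analytic set
$$Z=\{(s,\xi)\in D\times\CC^J:\Delta=\partial_{i_0}\Delta=0\}.$$
Suppose that it has an irreducible component of dimension at least $|J|$. If $s$ is constant on it, the component is $\{s\}\times\CC^J$, contrary to Step 1. Otherwise, the fibers of $Z$ over an open set of values of $s$ have dimension at least $|J|-1$, contrary to Step 2. Hence $\dim Z<|J|$, and the projection of $Z$ to $\CC^J$ has measure zero. We fix a gain $\kappa$ outside this projection, with $\|\kappa\|<\delta$.

\emph{Step 4: a small real controller.} Approximate $\kappa$ on $\bar D$ by $(K_1+jK_2)^\sharp$ as in Lemma~\ref{approx}, where $K_1,K_2$ are real. For $\tau\in\CC^2$ put $K_\tau=\tau_1K_1+\tau_2K_2$. The set of $\tau$ with $\sup_{\bar D}\|K_\tau^\sharp\|<\delta$ is open and convex, and contains $0$ and $(1,j)$. On this set define
$$\operatorname{Res}(\tau)=\prod_\lambda(\partial_{i_0}\Delta)(\lambda,K_\tau^\sharp(\lambda)),$$
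where $\lambda$ runs, with multiplicity, over the zeros of $\Delta(s,K_\tau^\sharp(s))$ in $D$. By \eqref{small}, the power sums of the factors are contour integrals over $\partial D$, so $\operatorname{Res}$ is holomorphic. By Step 3 and Rouch\'e's theorem, $\operatorname{Res}(1,j)\ne0$ if the approximation is close enough. Therefore $\operatorname{Res}(\tau)\ne0$ for arbitrarily small \emph{real} $\tau$.

For such a $\tau$, take $K=K_\tau$ with a realization whose eigenvalues all equal $-2$. Then $\|K^\sharp\|$ is as small as we wish on $\Sigma_+$, and \eqref{loop} and \eqref{small} give both conclusions on $\Sigma_+^u$. Complex conjugation gives the lower half of $\Sigma_+$.
\end{proof}

\subsection{An almost band-limited stabilizer}
If a scalar controller $R$ vanished outside $\Sigma$, the harmonics would not interact and $R$ would only have to stabilize $\G_{00}$. No nonzero rational function has this property. Making the leakage small is not enough either, because the stability margin deteriorates as the leakage decreases. We therefore design $R$ for a plant that already includes the leakage of $R$.

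\begin{theorem}\label{band}
Suppose that $\chi$ has no zero on $\Gamma$ and that, for some $a$ and $b$, the functions $\chi$ and $\chi\G^{ba}_{00}$ have no common zero in $\Sigma_+$. Then a strictly proper LTI controller from output $b$ to input $a$ stabilizes the plant.
\end{theorem}
\begin{proof}
Discard the other inputs and outputs. Put $\beta(s,\kappa)=-\partial\Delta/\partial\kappa_0$, so that $\beta(s,0)=\chi\G_{00}$. Adding $\xi$ to $\kappa_0$ changes $\Delta$ into $\Delta-\xi\beta$. Let $r$ be the number of zeros of $\chi$ in $\Sigma_+$, with multiplicity. They lie in $\Sigma$, and we may assume $r\ge1$.

\emph{Step 1: the domains.} The function
$$w(s)=\tanh\big(T(s+1)/4\big)$$
maps $\Sigma$ conformally onto the unit disc, commutes with conjugation, and vanishes in $\Sigma$ only at $-1$. Let $U_\rho=\{s\in\Sigma:|w(s)|<\rho\}$. Choose $\rho_0<\rho_1<\rho_2<1$ so that $U_{\rho_0}$ contains the $r$ zeros, and set
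$$U=U_{\rho_2},\qquad\Omega=U\setminus\overline{U_{\rho_1}}.$$
Let $D$ be a union of discs of equal radius centered at these zeros, with disjoint closures in $U_{\rho_0}$. Take the radius so small that $\bar D$ contains no other zero of $\chi$ and no zero of $\beta(\cdot,0)$. Let $D'$ be the union of the concentric discs of half the radius. By Property~\ref{basic}, there are $\delta,c_0>0$ such that, for $\|\kappa\|\le\delta$,
\begin{equation}
\begin{gathered}
\Delta(s,\kappa)\ne0\quad\text{on }(\Sigma_+\cup\bar D)\setminus D',\\
|\beta|\ge1/c_0\ \text{ on }\bar D,\qquad|\Delta|,|\beta|\le c_0\ \text{ on }\bar U.
\end{gathered}\label{bounds}
\end{equation}

\emph{Step 2: the plant with leakage.} Let $\mathcal S$ be the set of holomorphic functions $f$ on the annulus $\Omega$ with $|f|\le\epsilon$ and $f(\bar s)=\overline{f(s)}$. It is convex, and compact for locally uniform convergence. Cauchy's formula gives a unique decomposition
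$$f=R_f-h_f\quad\text{on }\Omega,$$
where $h_f$ is holomorphic in $U$, and $R_f$ is holomorphic outside $\overline{U_{\rho_1}}$ and vanishes at infinity. On these domains,
$$|h_f|\le c_1\epsilon,\qquad|R_f(s)|\le c_1\epsilon/(1+|s|),$$
where $c_1$ depends only on $\Omega$. Indeed, fix a level curve of $|w|$ in $\Omega$. The Cauchy integrals bound $h_f$ inside it and $R_f$ outside it, and $f=R_f-h_f$ gives the remaining bounds.

For $s\in U$, let $\kappa_f(s)$ be the decoupled gain with entry $h_f(s)$ at harmonic $0$ and entry $R_f(s+jk\omega)$ at each harmonic $k\ne0$. Fix $\epsilon$ so small that, for all $f\in\mathcal S$,
\begin{equation}
\|\kappa_f\|\le\delta\ \text{ on }U,\qquad\|R_f^\sharp\|\le\delta\ \text{ on }\Sigma_+\setminus U.\label{leak}
\end{equation}
Define the holomorphic functions
$$\alpha_f(s)=\Delta(s,\kappa_f(s)),\quad\beta_f(s)=\beta(s,\kappa_f(s)),\quad s\in U.$$
By \eqref{bounds} and the homotopy $\tau\kappa_f$, $0\le\tau\le1$, the function $\alpha_f$ has exactly $r$ zeros in $D$, all in $D'$. Let $q_f$ be the monic polynomial with these zeros. Then $\tilde\alpha_f=\alpha_f/q_f$ is holomorphic in $U$ and has no zero in $U\cap\Sigma_+$.

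\emph{Step 3: pole placement.} For an integer $L$, let $n_f$ be the polynomial of degree less than $r$ that interpolates $-w^L/\beta_f$ at the zeros of $q_f$, with multiplicity. By Hermite's formula,
$$n_f(s)=-\frac1{2\pi j}\oint_{\partial D}\frac{w(\zeta)^L}{\beta_f(\zeta)}\,\frac{q_f(\zeta)-q_f(s)}{q_f(\zeta)(\zeta-s)}\,d\zeta.$$
The zeros of $q_f$ stay in $D'$, away from $\partial D$. Hence $|n_f|\le c_2\rho_0^L$ on $U$, with $c_2$ independent of $f$ and $L$. By construction,
$$d_f=(w^L+\beta_fn_f)/q_f$$
is holomorphic in $U$. Define
$$\Psi(f)=\frac{\tilde\alpha_fn_f}{d_f}=\frac{\alpha_fn_f}{w^L+\beta_fn_f}.$$
On $\Omega$ we have $|w|>\rho_1>\rho_0$. We can thus fix $L$ so large that, for all $f\in\mathcal S$,
$$|\Psi(f)|\le\frac{c_0c_2\rho_0^L}{\rho_1^L-c_0c_2\rho_0^L}\le\epsilon\quad\text{on }\Omega,$$
with a positive denominator. By \eqref{sym}, the construction commutes with conjugation, so $\Psi$ maps $\mathcal S$ into itself. The objects $h_f$, $R_f$, $\kappa_f$, $\alpha_f$, $\beta_f$, $q_f$ and $n_f$ depend continuously on $f$ for locally uniform convergence, so $\Psi$ is continuous. By the Schauder--Tychonoff theorem, it has a fixed point $f$. We now drop the subscript $f$.

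\emph{Step 4: the closed loop.} On $\Omega$ we have
\begin{equation}
R=h+\tilde\alpha n/d.\label{glue}
\end{equation}
The right-hand side is meromorphic in $U$. Hence $R$ extends to a meromorphic function on the Riemann sphere. It is therefore a real, strictly proper rational function, with all its poles in $U$. We take a minimal realization of $R$ as the controller. The zeros of $\chi_c$ in $\bar\Sigma$ are then exactly the poles of $R$, with their multiplicities.

On $\Sigma_+\setminus U$, Lemma~\ref{hill}, \eqref{bounds} and \eqref{leak} give $\chi_R\ne0$. On $U$, the gains $R^\sharp$ and $\kappa$ differ only at harmonic $0$, by $\tilde\alpha n/d$. Therefore
$$\chi_R=\chi_c\Big(\alpha-\beta\frac{\tilde\alpha n}{d}\Big)=\frac{\chi_c}{d}\,\tilde\alpha\,w^L.$$
At a zero of $d$ in $U\cap\Sigma_+$ we have $\beta n=-w^L\ne0$, so $\tilde\alpha n\ne0$. By \eqref{glue}, the poles of $R$ in $U\cap\Sigma_+$ are thus exactly the zeros of $d$, with the same multiplicities. Hence $\chi_c/d$ is finite and nonzero there, and $\chi_R$ has no zero in $\Sigma_+$.
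\end{proof}

\subsection{End of the proof of Theorem~\ref{main}}
\begin{proof}[Proof of the sufficiency part]
Take the family given by (C2). By item 3) of Property~\ref{basic}, we can cut it off continuously for large $|s|$. By compactness, we can then truncate it symmetrically to finitely many harmonics. Both operations preserve $\Delta>0$, and $\Delta$ remains nonzero in a uniform neighborhood of the resulting family. Lemma~\ref{approx} gives a real controller $K$, with all eigenvalues at $-2$, such that $\Delta(s,K^\sharp(s))\ne0$ on $\Gamma$.

By \eqref{loop}, the plant $P_K$ has no exponent on $\Gamma$ and satisfies (C1). It also satisfies Assumption~\ref{least}. Apply Proposition~\ref{access} to $P_K$, and Theorem~\ref{band} to the resulting plant. The parallel connection of the three controllers stabilizes $P$.
\end{proof}

\section{Consequences for harmonic control}

\subsection{Generic plants need no clock}

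\begin{theorem}\label{generic}
Fix $n,m,p\ge1$ and $T>0$. For every $\gamma\ge0$, the plants for which some LTI controller achieves a decay rate greater than $\gamma$ form an open dense subset of $L^1\times L^2\times L^2$. For a dense $G_\delta$ set of plants, LTI controllers achieve arbitrarily large decay rates.
\end{theorem}
\begin{proof}
By Remark~\ref{rate} and Baire's theorem, it suffices to treat $\gamma=0$. Openness follows from the continuity of the closed-loop monodromy matrix. For density, we perturb $A$, then the first column $b$ of $B$, then the first row $c$ of $C$.

Adding $\Phi E\Phi^{-1}$ to $A$ on $[0,T)$, with $E$ constant, replaces $\Phi(T)$ by $\Phi(T)e^{ET}$. We may thus assume that the multipliers are simple. Let $v_s$ be $\chi(s)$ times the periodic solution of $\dot x=(A-sI)x+b$. It is entire in $s$, and
\begin{align}
\dot v_s&=(A-sI)v_s+\chi(s)b,\label{vs}\\
v_s(0)&=\operatorname{adj}(I-M_s)\,M_s\int_0^T\Phi_s^{-1}b\,dt.\nonumber
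\end{align}
At a simple exponent the adjugate is nonzero. After a small change of $b$, we therefore have $b\ne0$ and $v_\lambda\ne0$ at the exponents in $\Sigma_+$. By \eqref{vs}, $v_s\ne0$ for every $s\in\Sigma_+$. Since
$$(\chi\G^{11}_{k0})(s)=\frac1T\int_0^Tc\,v_s\,e^{-jk\omega t}dt,$$
a small change of $c$ makes $\chi\G^{11}_{00}$ nonzero at these exponents. Then (C1) holds, and it persists under further small changes of $c$.

Next, let $s=\sigma+j\omega/2\in\Gamma$. We claim that the real-linear map $c\mapsto\mu(s)=(\chi\G^{11}_{-1,0})(s)$ is onto $\CC$. Otherwise, $\xi=e^{j\psi}v_s$ is real for $\psi=\omega t-\psi_0$ and some constant $\psi_0$. The imaginary part of \eqref{vs} then reads
$$\sin\psi\,\big(\dot\xi-(A-\sigma I)\xi\big)+\tfrac\omega2\cos\psi\;\xi=0.$$
Between consecutive zeros of $\sin\psi$, the function $|\sin\psi|^{1/2}\xi$ therefore solves $\dot x=(A-\sigma I)x$. It tends to zero at the endpoints, so it vanishes identically. This contradicts $v_s\ne0$.

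Let $\Gamma_0$ be a compact segment of $\Gamma$ outside which $\chi>0$. By compactness, there is a finite-dimensional space $\mathcal W$ of rows on which the above map is onto for every $s\in\Gamma_0$. For each $s$, the perturbations of $c$ in $\mathcal W$ that give $\mu(s)=0$ form an affine subspace of codimension two, depending smoothly on $s$. The union of these subspaces over $\Gamma_0$ has measure zero. Hence an arbitrarily small perturbation makes $\mu$ nonzero on $\Gamma_0$. This gives Assumption~\ref{least} and, by Proposition~\ref{tests}, (C2). Theorem~\ref{main} applies.
\end{proof}

\subsection{One harmonic always suffices}
Recall the Hautus tests for periodic systems \cite{Bittanti}. The plant is detectable if and only if $O_\lambda$ is injective on $\ker(I-M_\lambda)$ for all $\re\lambda\ge0$. It is stabilizable if and only if $[I-M_\lambda\ \ Q_\lambda]$ is onto for all such $\lambda$. Both properties are necessary for stabilization by a periodic controller. In decentralized control, time-varying feedback can remove fixed modes \cite{Anderson}. Here the fundamental frequency alone removes both obstructions.

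\begin{theorem}\label{one}
Let \eqref{plant} be stabilizable and detectable, and let $\nu$ be the largest geometric multiplicity of an unstable multiplier. Then the plant is stabilized by a controller
$$\dot z=(A_0+A_1\cos\omega t)z+B_cy,\qquad u=C_cz,$$
with real constant matrices and $\operatorname{rank}A_1\le\nu+1$.
\end{theorem}
\begin{proof}
We may assume that the plant is unstable. A \emph{mixer} is the scalar system $\dot\eta=-\eta+2\cos(\omega t)v$. Its harmonic transfer function is given by
\begin{equation}
(s+1+jk\omega)\eta_k=v_{k-1}+v_{k+1}.\label{mixer}
\end{equation}
Adjoining a mixer to a plant adds an input $v$ and an output $\eta$, and ensures Assumption~\ref{least}. It suffices to stabilize the plant with $\nu+1$ mixers adjoined by a strictly proper LTI controller.

We first show that $\nu$ mixers give (C1). Let $\lambda$ be an unstable exponent. Let the columns of $X$ and the rows of $Y$ be bases of the right and left kernels of $I-M_\lambda$, of dimension $\nu'\le\nu$. By the Hautus tests, $O_\lambda X$ has $\nu'$ independent rows and $YQ_\lambda$ has $\nu'$ independent columns in the Fourier bases. Pairing them gives a matrix $\K$ with $\nu'$ nonzero entries such that $YQ_\lambda\K O_\lambda X$ is invertible. By \eqref{det}, $\Delta(\lambda,\epsilon\K)$ equals
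$$(1+O(\epsilon))\det\big(I-M_\lambda-\epsilon Q_\lambda\K O_\lambda+O(\epsilon^2)\big).$$
Its coefficient of $\epsilon^{\nu'}$ is nonzero, so we can fix $\epsilon$ with $\Delta(\lambda,\epsilon\K)\ne0$.

Consider an entry of $\epsilon\K$ that feeds an output at harmonic $k$ to an input at harmonic $l\ne k$. We reproduce it with decoupled gains and one mixer. Feed the output to $v_k$, set $v_i=\tau\eta_i$ for $i$ strictly between $k$ and $l$, and set the other $v_i$ to zero. For small $\tau\ne0$, the equations \eqref{mixer} at $s=\lambda$ have a unique solution, and
$$\eta_l=c\,\tau^{|k-l|-1}(1+O(\tau))\,v_k,\qquad c\ne0.$$
Feeding a suitable multiple of $\eta_l$ to the input gives the desired entry. We do this for each such entry, with separate mixers. By item 2) of Property~\ref{basic}, $\lambda$ is not a fixed mode of the augmented plant.

Now apply Proposition~\ref{access} to the augmented plant, and let $\chi$ and $\G$ refer to the resulting plant. It satisfies (C1), and by \eqref{herm}, $\chi\G^{ba}_{-1,0}\ne0$ at the zeros of $\chi$ on $\Gamma$. Adjoin the last mixer, which preserves (C1). In Proposition~\ref{tests}, let $\mathbf a$ select input $a$ plus $v$, and let $\mathbf b^*$ select output $b$ plus $\zeta\eta$. Up to a factor that is positive on $\Gamma$,
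$$\mu(s)=(\chi\G^{ba}_{-1,0})(s)+\frac{\zeta\,\chi(s)}{s+1-j\omega}.$$
The values $\zeta\in\CC$ for which $\mu$ has a zero on $\Gamma$ lie on finitely many smooth curves. Any other $\zeta$ gives (C2), and Theorem~\ref{main} applies.
\end{proof}

Thus the least number of harmonics in the coefficients of a stabilizing dynamic controller is always zero or one, whatever the harmonic content of a stabilizable and detectable plant. Theorem~\ref{main} decides between the two.

\subsection{Frequency variations and harmonic rejection}

\begin{proposition}
If an LTI controller stabilizes \eqref{plant}, then there is $\epsilon>0$ such that it exponentially stabilizes the plant with matrices $A(\theta(t))$, $B(\theta(t))$, $C(\theta(t))$ for every absolutely continuous phase $\theta$ with $|\dot\theta-1|\le\epsilon$ a.e.
\end{proposition}
\begin{proof}
With $\theta$ as time variable, the closed loop reads $d\xi/d\theta=\dot\theta^{-1}A_{cl}(\theta)\xi$, where $A_{cl}$ is the nominal closed-loop matrix. By Gronwall's inequality, its transition matrices over the intervals $[iT,(i+1)T]$ are uniformly within $O(\epsilon)$ of the nominal monodromy matrix. For small $\epsilon$, they are uniform contractions in a common norm.
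\end{proof}

The phase error $\theta(t)-t$ may be unbounded and is not measured. Integral actions on phasors, as used in \cite{Blin}, can also be obtained without a clock.

\begin{corollary}[Harmonic rejection]
Suppose that Assumption~\ref{least}, (C1) and (C2) hold, that $m=p$ and that $\chi(0)\ne0$. Let $\mathcal H=-\mathcal H$ be a finite set of harmonics such that $G_{\mathcal H}=[\G_{kl}(0)]_{k,l\in\mathcal H}$ is invertible. Then there is a stabilizing LTI controller such that, for all $T$-periodic $L^2$ disturbances added to $\dot x$ and to $y$,
$$\frac1T\int_{t-T}^ty(\tau)e^{-jk\omega\tau}d\tau\to0\quad\text{as }t\to\infty,\ k\in\mathcal H.$$
\end{corollary}
\begin{proof}
Let $K(s)=\sum_{k\in\mathcal H}(s-jk\omega)^{-1}I$, realized by the real form of $\dot z_k=jk\omega z_k+y$. Then $\chi_c(s)=(1-e^{-sT})^{p|\mathcal H|}$. By \eqref{loop}, $P_K$ satisfies (C2) and has no unstable fixed mode outside $j\omega\ZZ$. Take $\kappa_k=-K(jk\omega)$ for $k\notin\mathcal H$ and $\kappa_k=0$ otherwise. Absorb $\chi_c$ into the rows indexed by $\mathcal H$ in $\det(I-(K^\sharp+\kappa)\G)$, and let $s\to0$. This gives
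$$\Delta_K(0,\kappa)=\chi(0)\det(-TG_{\mathcal H})\ne0.$$
By \eqref{sym}, the set of fixed modes is invariant under shifts by $j\omega$. Thus (C1) holds, and Theorem~\ref{main} stabilizes $P_K$. The disturbed closed loop converges to a $T$-periodic solution. Along it, the $k$-th Fourier coefficient of $y=\dot z_k-jk\omega z_k$ is zero for $k\in\mathcal H$.
\end{proof}

\section{Application to three examples}

\subsection{A single-phase power balance}
Consider
$$\dot x=ax+2\cos(\omega t)u,\qquad y=x.$$
Up to scaling, this is the energy balance of a single-phase rectifier with the line current as input and the inductor neglected. The averaged model has no input, and no constant gain changes the multiplier $e^{aT}$. The usual remedy multiplies the control by a sinusoid synchronized with the grid.

Here $\G_{kl}=1/(s-a+jk\omega)$ for $|k-l|=1$, and the other entries vanish. With only $\kappa_0$ and $\kappa_1$ nonzero,
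$$\Delta(s,\kappa)=(1-e^{(a-s)T})\Big(1-\frac{\kappa_0\kappa_1}{(s-a)(s-a+j\omega)}\Big).$$
Hence $\Delta(a,\kappa)=-T\kappa_0\kappa_1/(j\omega)$, and there is no fixed mode. By Corollary~\ref{noneg} and Remark~\ref{rate}, for every real $a$ and every $\omega>0$, LTI controllers achieve arbitrarily large decay rates. This includes the case $a\gg\omega$, in which the open loop grows by a large factor between two sign changes of the input gain.

\subsection{A fixed mode under full state measurement}
Consider
$$\dot x_1=x_1+\sin(\omega t)(x_2-u),\qquad\dot x_2=u,\qquad y=x.$$
The exponents are $0$ and $1$, modulo $j\omega$. The first is clearly controllable. The periodic left eigenfunction of the second is $(1,\psi)$, with $\dot\psi=\psi-\sin\omega t$. Since $(1,\psi)B=\dot\psi\not\equiv0$, the plant is stabilizable.

For every constant $x\in\CC^2$, the input $u=x_2$ gives $(A-I)x+Bu=0$. A decoupled gain imposes on these solutions the single equation $x_2=\kappa_0x$, which has a nonzero solution. Hence $1$ is a harmonic fixed mode. No LTI controller stabilizes this plant, although (C2) holds and the whole state is measured.

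\subsection{An obstruction at half the frequency}
Let $T=\pi$, so that $\omega=2$, and consider
$$\dot\xi_1=\xi_1+2\cos(t)v,\qquad\dot\xi_2=-\xi_2,\qquad y=2\cos(t)\xi_1.$$
Here $v$ is obtained from $u$ through the notch filter $\phi(s)=(s^2+1)/(s+1)^2$. In the coordinates
$$x=\begin{bmatrix}\cos t&-\sin t\\\sin t&\cos t\end{bmatrix}\xi,$$
this is a real $\pi$-periodic plant. Including the filter, its multipliers are $-e^\pi$, $-e^{-\pi}$ and $e^{-\pi}$ (twice). The operator $\G$ is tridiagonal, Assumption~\ref{least} holds, and
$$\G_{00}(s)=\phi(s)\Big(\frac1{s-1-j}+\frac1{s-1+j}\Big).$$
This function has a pole at the simple unstable exponent $1+j$, so (C1) holds. At the point $s=j$ of $\Gamma$ we have $\chi(j)<0$. Columns $0$ and $-1$ of $\G(j)$ vanish, because $\phi(\pm j)=0$. No path therefore joins the harmonics $k\ge0$ and $k\le-1$, in either direction. By Proposition~\ref{tests}, (C2) fails. No LTI controller stabilizes this plant, although it has no unstable fixed mode.

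\section{Conclusion}
For a linear periodic plant written with its least input-output period, there are exactly two obstructions to time-invariant stabilization: unstable harmonic fixed modes and a sign obstruction at half the fundamental frequency (Theorem~\ref{main}). Generic plants have neither (Theorem~\ref{generic}). For stabilizable and detectable plants, one harmonic in the controller removes both (Theorem~\ref{one}).

Two questions remain open. The construction gives no bound on the order of the controller, on its transients or on its robustness margins, so the cost of giving up the clock is still to be quantified. Also, (C2) asks for a path of static gains. Proposition~\ref{tests} settles it on an open dense set of plants, but we have not reduced it to a finite algebraic test in all degenerate cases.

\section{Appendix}

\subsection{Proof of Lemma~\ref{hill}}
By analytic continuation, we may take $\re s$ large. The series connection
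$$\hat A=\begin{bmatrix}A&0\\B_cC&A_c\end{bmatrix},\quad\hat B=\begin{bmatrix}B\\0\end{bmatrix},\quad\hat C=\begin{bmatrix}0&C_c\end{bmatrix}$$
has the trace class harmonic transfer function $\mathcal L=K^\sharp\G$. For $0\le\tau\le1$, let $M,V,O,Q$ be the operators of \eqref{htf} for the plant $(\hat A+\tau\hat B\hat C,\hat B,\hat C)$. Then
$$\mathcal L(I-\tau\mathcal L)^{-1}=V+O(I-M)^{-1}Q.$$
The Volterra operator $V$ is thus of trace class. It is quasinilpotent, so its trace is zero by Lidskii's theorem \cite{Gohberg}. Variation of constants gives $\partial_\tau M=QO$. Therefore
\begin{align*}
\partial_\tau\log\det(I-\tau\mathcal L)&=-\tr\big[(I-M)^{-1}QO\big]\\
&=\partial_\tau\log\det(I-M).
\end{align*}
The function $\det(I-M)$ equals $\chi\chi_c$ at $\tau=0$ and $\chi_K$ at $\tau=1$. Hence $\chi_K=\chi_c\chi\det(I-K^\sharp\G)$. Multiplying by $\det(I-\kappa\G_K)$ and using $\G_K=\G(I-K^\sharp\G)^{-1}$ gives \eqref{loop}. \hfill$\square$

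\subsection{Reduction to Assumption~\ref{least}}
Restrict the state space to the span of the columns of $\Phi(\tau)^{-1}B(\tau)$, and divide out the vectors annihilated by $C(t)\Phi(t)$ for almost all $t$. This gives a minimal factorization
$$C(t)\Phi(t)\Phi(\tau)^{-1}B(\tau)=H(t)F(\tau).$$
Both subspaces are invariant under $\Phi(T)$, which induces a matrix $M$ with $H(t+T)=H(t)M$ and $F(\tau+T)=M^{-1}F(\tau)$. If a discarded multiplier is unstable, the plant is not stabilizable or not detectable, and no stabilizing controller exists. Suppose that they are all stable. By the Cayley--Hamilton theorem, the columns of $H$ and the rows of $F$ are linearly independent on every half-line.

If $\mathcal D$ generates $N\ZZ$ with $N\ge2$, the impulse response is invariant under the shift by $T'=T/N$. Linear independence then gives a real matrix $M'$ with $(M')^N=M$ and
$$H(t+T')=H(t)M',\qquad F(\tau+T')=(M')^{-1}F(\tau).$$
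Append a diagonal entry $\pm1/2$ to $M'$ to make its determinant positive, and append zeros to $H$ and $F$. There is then a continuous, piecewise smooth, invertible real matrix function $S$ with $S(t+T')=S(t)M'$. The plant $(\dot SS^{-1},SF,HS^{-1})$ is $T'$-periodic and satisfies Assumption~\ref{least}. Viewed with period $T$, it has the same $\G$ as the original plant, and the same unstable zeros of $\chi$ with the same multiplicities. By Lemma~\ref{hill}, the two plants are stabilized by the same strictly proper LTI controllers.

If $\mathcal D\subset\{0\}$, the invariance holds for every shift and the matrices $M'$ form a continuous one-parameter group. The input-output map then has a minimal LTI realization. An observer-based controller stabilizes this realization and, by the same argument, the original plant.

\end{document}
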